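# Deterministic Group Testing with a Known, Small Number of Defectives: Doubly Exponential Convergence to the Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test reveals whether a chosen pool contains a defective element. If at most $d$ of $n$ elements are defective and $d$ is small, about $d\log n$ pools are necessary, and this many suffice when they are queried one after another. For deterministic strategies with a bounded number of parallel stages, the best known factor in front of $d\log n$ is 1.44 for large $d$. We prove that, if the bound $d$ is known and $s$ exceeds an absolute constant, then $s$ stages and
$$(1+2^{-2^{cs}})\,d\log n+O(sd^2\log\log n)$$
pools suffice, in the worst case and without error. Here $c>0$ is absolute. For $d=o(\log n/\log\log n)$, a factor $1+\epsilon$ is therefore attained in $O(\log\log(1/\epsilon))$ stages, independently of $d$. Competitive strategies, which must be efficient for the actual number of defectives, need $\Omega(\log(1/\epsilon))$ stages. The main tool lets one defective collect and compress information about the others at almost no net cost in pools. We do not prove a matching lower bound for known $d$.

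**Keywords:** multistage group testing, competitive group testing, combinatorial search, zero-error information theory.

## 1 Background

In *group testing*, a searcher must identify the unknown *defective* elements in a set of size $n$. She may query any subset, called a *pool*. The pool is *positive* if it contains a defective and *negative* otherwise. A strategy works in *stages*: the pools of a stage are queried simultaneously and may depend on all earlier responses. Logarithms are binary, and ln is the natural logarithm.

If up to $d$ elements may be defective, then $\log\binom nd\ge d\log n-d\log d$ pools are needed. With one pool per stage, this bound can be met up to an additive $O(d)$ [10]. Two stages already give the right order of magnitude [6], with a factor that tends to about 1.44 for large $d$ [2]. This leaves the question of how the leading factor depends on the number of stages.

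Damaschke and Sheikh Muhammad [4] asked how close a strategy with few stages can come to the information-theoretic bound, and how much it helps to know $d$. They showed that a deterministic *competitive* strategy, whose number of pools is $O(d\log n)$ for the actual unknown $d$, needs $\Omega(\log d/\log\log d)$ stages. They also gave randomized strategies with two or three stages, and left the optimal constant factors open. If a small failure probability is allowed, the factor $1+o(1)$ is now known to be attainable in constantly many stages [3, 5, 13].

Much less is known when failure is not allowed. For $d=2$, the factor $1+o(1)$ was attained in four stages by D'yachkov, Vorobyev, Polyanskii and Shchukin [7], and in two stages by Vorobyev [14]. For $d=3$, five stages suffice [15]. The last two papers pose the case of more defectives as an open direction. We are not aware of a published deterministic strategy whose number of stages is independent of $d$ and whose factor stays below 1.44 as $d$ grows.

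The difficulty is the following. Once the defectives lie in separate known subsets, all of them can be located in one stage by querying the bits of their indices. A random partition achieves this separation cheaply. Against a deterministic searcher, however, an adversary can keep several defectives together and separate them at the worst moment.

## 2 Types of Strategies and our Results

All our strategies are deterministic. In the classification of [4] they have type GS-GQ-C: the bounds on stages and pools are guaranteed, and the output is always correct. We say that $d$ is *known* if the searcher is told that there are at most $d$ defectives and her cost is measured against this $d$. We show:

- For known $d$ and every $s$ above an absolute constant, $s$ stages and $(1+2^{-2^{cs}})d\log n+O(sd^2\log\log n)$ pools suffice (Theorem 10). For fixed $s$, the second term is negligible when $d=o(\log n/\log\log n)$.
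- Consequently, for known $d$, already $O(\log\log\log n)$ stages allow $d\log n+O(d^2\log\log n\,\log\log\log n)$ pools (Corollary 11).
- By a short counting argument, this rate is impossible for competitive strategies. As $n\to\infty$, a factor $1+\epsilon$ requires them to use $\Omega(\log(1/\epsilon))$ stages (Proposition 12).

We regard each defective as a party that knows its own index and all responses so far. Section 3 shows how to read these indices piece by piece. Section 4 shows that defectives can pass messages to each other which the searcher does not have to pay for. Section 5 uses this to read a piece of relative length $\delta^2$ while risking a loss of order only $\delta^3$. Iteration gives the theorem.

Several ingredients are borrowed. That senders can learn each other's data from feedback goes back to Gaarder and Wolf [8]. Our code for two defectives uses the column weight of Vorobyev [14], and hides a message behind auxiliary bits as in Wyner's wiretap coding [16]. The two layers of Section 5 are a form of rate splitting [9], and their quadratic loss resembles the square root law of covert communication [1].

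## 3 Reading the Names of the Defectives

Let $n\ge4$, $L=\lceil\log n\rceil$ and $\lambda=\lceil\log L\rceil$. After adding dummy negative elements, we identify the elements with their *names*, the strings of $L$ bits. A *field* is a set of bit positions. We also view it as the function that extracts these bits from a name.

After one initial test we may assume that a defective exists. For the analysis, fix a sequence $x_1,\dots,x_d$ that lists all defectives, with repetitions if there are fewer than $d$. In Sections 3–5 we assume $d\le L$ and that all lengths are $O(L)$, so their logarithms are $O(\lambda)$. All constants are absolute.

We use the two-stage strategy of De Bonis, Gąsieniec and Vaccaro, with disjoint sets in the role of elements.

**Lemma 1** ([6]) *There is a constant $C_0\ge1$ with the following property. Given $p$ disjoint sets, at most $q$ of which are positive, the positive ones can be found deterministically in two stages with at most $C_0q\log(2p)$ pools.* ⋄

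If more than $q$ sets are positive, we stop this strategy before it exceeds its budget and let it report at most $q$ sets, possibly wrong ones.

**Definition 2** *The searcher maintains disjoint positive sets $B_1,\dots,B_k$, called* classes, *that together contain all defectives. Initially $k=1$. The* deficit *is $r=d-k$. A class is* pure *if it contains exactly one defective. To* refine by *a function $\phi$ means to replace the classes by the positive ones among the sets $B_i\cap\phi^{-1}(v)$.*

At most $r$ classes are impure. We write $r'$ for the deficit after a refinement. Once we have refined by all $L$ positions, the defectives are identified.

We say that a class $B$ *announces* a function $\psi$ with $b$-bit values when we query, in one stage, the $b$ pools $\{x\in B:\text{bit }j\text{ of }\psi(x)\text{ is }1\}$. The function may depend on earlier responses. If all defectives in $B$ have the same value of $\psi$, the responses spell out this value. Otherwise they may be misleading, so we treat them as a guess.

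**Lemma 3** *Suppose that $\phi$ has $b$-bit values and the searcher has guessed a value for each class. Call a guess wrong if some defective of the class has another value. If $e$ guesses are wrong, she can refine by $\phi$ in three stages with $O((e+r)(b+\lambda)+d)$ pools.*

**Proof.** In each class, test the elements with the guessed value as one pool and the other elements as a second pool. This reveals the wrong guesses. Their classes contain at most $d-(k-e)=e+r$ defectives. Split these classes according to $\phi$ and apply Lemma 1. ⋄

Our budget is $d$ pools per bit position. The next lemma saves pools when the deficit persists and loses pools when it drops.

**Lemma 4** *There is a constant $C_1\ge 1$ such that the searcher can refine by any field of length $b$ in $O(1)$ stages with at most*
$$db-\tfrac12r'b+C_1(r-r')b+O(d\lambda)$$
*pools.*

**Proof.** Every class announces the field, which costs $kb$ pools. Split the classes according to the field, and call a part *unexpected* if its value is not the announced one. A class whose defectives take $j$ values has no positive unexpected part if $j=1$, and at most $j\le2(j-1)$ otherwise. Hence at most $2(r-r')$ unexpected parts are positive.

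Apply Lemma 1 to the unexpected parts with $q=\lfloor r/(2C_0)\rfloor$, reporting nothing if $q=0$. This costs at most $rb/2+O(d\lambda)$. Then test every announced part, every reported part, and the union of all other parts. If this union is negative, we are done, and the total cost is at most $db-rb/2+O(d\lambda)$.

Otherwise more than $q$ unexpected parts are positive, so $r<4C_0(r-r')$. Apply Lemma 1 again with the bound $2r$. The additional cost is at most $8C_0^2(r-r')b+O(d\lambda)$. Since $r\ge r'$, the claim follows. ⋄

With Lemma 4 alone, earlier savings cover the loss only if each field is at most proportional in length to what has been read before. The lengths then grow geometrically. The next two sections allow much faster growth.

## 4 Passing Messages between Defectives

The searcher will know constraints that link the names of different defectives. Separate announcements cannot exploit such constraints. We therefore send the relevant data to one defective, which announces them in jointly compressed form. The pools used for sending also give information about other bits of the names, and this pays for them.

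We need a tail bound, proved by the moment method of [11]. A *random codebook* is a finite indexed family of independent, identically distributed random subsets of a finite set.

**Lemma 5** *Let $F\ge0$ be a function of $j$ arguments, each taken from a specified random codebook, where different codebooks are independent. Let $X$ be the sum of $F$ over all choices of $j$ entries in which no entry is used twice. Suppose that, whenever some arguments (possibly none or all) are fixed to possible values, the expectation of $F$ over independent values of the others, multiplied by the sizes of their codebooks, is at most $\Gamma$. Then, for every integer $h\ge1$,*
$$\Pr[X>2(hj)^j\Gamma]\le2^{-h}.$$

**Proof.** Expand $X^{g+1}$, where $g<h$, and condition on the at most $gj$ entries used by the first $g$ factors of a term. Each argument of the last factor is either one of these entries or a new one. This gives at most $(gj+1)^j\le(hj)^j$ patterns. For each pattern, the conditional expectations sum to at most $\Gamma$. Thus $\mathrm E X^h\le((hj)^j\Gamma)^h$, and Markov's inequality applies. ⋄

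In the following code, a sender holds a message $v$ and a *salt* $\alpha$, and a reader holds a *pad* $\beta$. Property (i) says that the reader almost learns $(v,\alpha)$. Property (ii) says that, even when $v$ is known, the $m$ responses are worth almost $m$ bits about $(\alpha,\beta)$.

**Lemma 6** *For every $b\ge1$ there are integers $m,m_1,m_2=O(b)$ with $m_1+m_2\ge m$, and sets $A(v,\alpha),R(\beta)\subseteq\{1,\dots,m\}$, where $v,\alpha,\beta$ have $b,m_1,m_2$ bits, such that for every set $y$:*

*(i) for each $\beta$, at most $6m$ pairs $(v,\alpha)$ satisfy $A(v,\alpha)\cup R(\beta)=y$;*

*(ii) for each $v$, at most $12m^3\,2^{m_1+m_2-m}$ pairs $(\alpha,\beta)$ satisfy $A(v,\alpha)\cup R(\beta)=y$.*

**Proof.** Let $m=20\max\{b,b_0\}$ for a large constant $b_0$, and let $m_1=0.45m$. Put $p=1-1/\sqrt2<0.3$ and $\omega=\lfloor pm\rfloor$. The binary entropy of $p$ exceeds $0.872$, so $\binom m\omega\ge2^{0.87m}$. With $m_2=\lfloor\log\binom m\omega\rfloor$ we have $m_1+m_2-m\ge0.3m$.

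Choose the $R(\beta)$ as distinct sets of size $\omega$, and the $A(v,\alpha)$ as independent uniform sets of size $\omega$. Note that, given $y$ and one of two $\omega$-sets with union $y$, there are at most $2^\omega$ possibilities for the other.

The expected count in (i) is at most $2^{b+m_1+\omega}/\binom m\omega\le1$. Hence Lemma 5 applies with $j=1$ and $\Gamma=1$.

In (ii), each salt contributes at most $2^\omega\le2^{m_1+m_2-m}$ pairs. To bound the expectation, take two independent sets that contain each point independently with probability $p$. Their union is uniform, because $(1-p)^2=1/2$. Each has size $\omega$ with probability at least $1/m$. Therefore two independent uniform $\omega$-sets have union $y$ with probability at most $m^22^{-m}$. So Lemma 5 applies with $\Gamma=2m^22^{m_1+m_2-m}$.

There are fewer than $2^{3m}$ conditions in total. Taking $h=3m$ shows that they can all hold together. ⋄

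**Lemma 7** *There is a constant $C_2$ with the following property. Let $\phi_1,\dots,\phi_d$ be functions with $b$-bit values, and let $P_1,\dots,P_d$ be probability distributions on $d$-tuples of such values, all known to the searcher. Let a* key field *be given, whose length $f=O(db)$ is determined by $d$ and $b$. Then she can refine by all $\phi_a$ and by the key field in $O(1)$ stages with at most*
$$df+\sum_{a=1}^d\log\frac1{P_a(\phi_a(x_1),\dots,\phi_a(x_d))}+C_2\,rdb+O(d^2\lambda)$$
*pools.*

**Proof.** Take the code of Lemma 6. The key field consists of $d$ salt fields $\alpha_1,\dots,\alpha_d$ of length $m_1$ and $2d$ pad fields of length $m_2$.

If $k<d/2$, split the classes by all $\phi_a$ and the key field, and apply Lemma 1 with the bound $d<2r$. This costs $O(rdb+d\lambda)$. So assume $k\ge d/2$.

Assign to each index $a$ a class, its *reader*, so that no class is used more than twice. For each class $B_i$, allot to the pair $(a,i)$ a pad field $\beta_{a,i}$, so that pairs with the same reader get different fields. The following steps run in parallel for all $a$ and $i$. Meaningless announcements and undefined values are replaced by arbitrary defaults.

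*Sending.* Query $m$ pools for $(a,i)$. Put each $x\in B_i$ into the pools indexed by $A(\phi_a(x),\alpha_a(x))$, and each $x$ in the reader into the pools indexed by $R(\beta_{a,i}(x))$. If $B_i$ is the reader, both rules apply. Let $y_{a,i}$ be the set of positive pools.

*Decoding.* By Lemma 6(i), each $x$ in the reader determines a list of at most $6m$ pairs $(v,\alpha)$ that fit $y_{a,i}$ and its pad. We resolve this list by a two-message exchange, as in [12]. View the pairs as integers below $2^m$. Their pairwise differences have $O(m^3)$ prime divisors altogether, so the pairs are distinct modulo some prime of size $m^{O(1)}$. The reader announces the least such prime. Then $B_i$ announces the residue of its pair. This costs $O(\lambda)$ pools.

Now each $x$ in the reader determines one pair $(v_i,\alpha^{(i)})$ for every $i$. If the reader and $B_i$ are both pure, the reader's defective obtains the true pair of the defective in $B_i$.

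*Compressing.* Define a distribution $Q_a$ on $k$-tuples as follows. Choose a uniform map $\pi:\{1,\dots,k\}\to\{1,\dots,d,*\}$ and a tuple according to $P_a$. Output as $i$th entry the entry in position $\pi(i)$, or an independent uniform $b$-bit string if $\pi(i)=*$.

Order the $k$-tuples by decreasing probability, so that the rank of a tuple $v$ is at most $1/Q_a(v)$. The reader announces the bit length of the rank of $(v_1,\dots,v_k)$ and, in the next stage, the rank itself. We never allow more than $kb+1$ bits for it.

For a pure reader, all entries belonging to pure classes are correct. Let $\pi$ send each pure class to a position of its defective in $x_1,\dots,x_d$, and the other classes to $*$. This choice shows that
$$Q_a(v_1,\dots,v_k)\ge(d+1)^{-k}\,2^{-rb}\,P_a(\phi_a(x_1),\dots,\phi_a(x_d)).$$
At most $2r$ indices have an impure reader. Thus all ranks together cost at most the sum in the statement plus $3rdb+O(d^2\lambda)$.

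*Recovering the key.* For each $i$, the reader announces the index of $(\alpha^{(i)},\beta_{a,i}(x))$ among the pairs that fit $v_i$ and $y_{a,i}$. By Lemma 6(ii), this takes $m_1+m_2-m+O(\lambda)$ pools. Together with sending and decoding, the pair $(a,i)$ has cost $m_1+m_2+O(\lambda)$. Every class also announces those of its pad fields that it has not used as a reader. These costs add up to $kf+O(d^2\lambda)$.

*Repairing.* For every class, the searcher now has guesses for $3d$ functions of $O(b)$ bits each: the $d$ pairs $(\phi_a,\alpha_a)$ and the $2d$ pad fields. A guess obtained through $(a,i)$ can be wrong only if $B_i$ or the reader of $a$ is impure. A directly announced guess can be wrong only for an impure class. Hence $O(rd)$ guesses are wrong in total.

Apply Lemma 3 to the $3d$ functions separately and in parallel, at total cost $O(rdb+d^2\lambda)$. Finally, intersect the resulting $3d$ refinements. This gives at most $d^{3d}$ disjoint sets, of which at most $d$ are positive. Lemma 1 finds them with $O(d^2\lambda)$ pools. ⋄

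## 5 Reading a Long Field at a Small Risk

Announcements lose pools when a class contains more defectives than expected. We now use pools that ignore the classes and depend only on the total number $d$.

An element enters a few pools according to a *signal* field $u$, and many more according to a *noise* field $z$. The noise makes about half of the pools positive. The negative pools then exclude almost all signal values, and Lemma 7 selects the true ones from the short list that remains. The constraints on the noise fields are kept for later use.

Given $0<\delta\le1/2$ and an integer $w\ge1$, put
$$w'=\lceil w/\delta\rceil,\qquad M=\Big\lceil\frac{d(w+w')}{\ln2}\Big\rceil,\qquad \ell=w+\lceil8\delta w\rceil,\qquad \ell'=9w'.$$
Then $dw\le\delta M$ and $d(w+w')\le M$. For $y\subseteq\{1,\dots,M\}$, let $\Delta(y)=\max\{0,|y|/M-1/2\}$.

**Lemma 8** *There are sets $S(u),N(z)\subseteq\{1,\dots,M\}$, where $u$ has $\ell$ bits and $z$ has $\ell'$ bits, such that the following holds for every $y$, with $\Delta=\Delta(y)$.*

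*(i) At most $2^{(8\delta+3\Delta)w+O(\lambda)}$ values $u$ satisfy $S(u)\subseteq y$.*

*(ii) For $1\le j\le d$, let $X_j(y)$ count the tuples $(u_1,z_1,\dots,u_d,z_d)$ with exactly $j$ different values $u_i$ and with $\bigcup_i(S(u_i)\cup N(z_i))=y$. Then*
$$\log X_j(y)\le d(\ell+\ell')-M-(d-j)w-\tfrac12\Delta^2M+O(d\lambda).$$

**Proof.** Generate each $S(u)$ by throwing $w$ balls into $M$ bins, and each $N(z)$ by throwing $w'$ balls. All throws are uniform and independent.

We first establish a probability bound. Let $0\le g\le d(w+w')$, fix a set $J$ with $|J|\le g$, and throw $T=d(w+w')-g$ balls. Let $E$ be the event that $J$ and the occupied bins have union $y$. We claim that
$$\Pr[E]\le O(M)\cdot2^{-M+|J|+4g^2/M-\Delta^2M/2}.\tag{1}$$

We may assume $J\subseteq y$. Put $\theta=2\Delta/5\le1/5$ and $\mu=M\ln\frac2{1+\theta}\ge M/2$. If the number of balls is instead Poisson with mean $\mu$, the bins are empty independently with probability $(1+\theta)/2$. In that case $E$ has probability at most
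$$\Big(\frac{1+\theta}2\Big)^{M-|y|}\Big(\frac{1-\theta}2\Big)^{|y|-|J|}\le2^{-M+|J|}\,e^{-2\theta\Delta M+\theta g}.$$

By Stirling's formula and $\ln x\le x-1$, the Poisson variable equals $T$ with probability at least $e^{-(\mu-T)^2/\mu}/(3M)$. Moreover, $\mu-T=g+\xi-M\ln(1+\theta)$ for some $0\le\xi<1$, so
$$(\mu-T)^2/\mu\le2g^2/M+2\theta^2M+O(1).$$
We condition on having $T$ balls and use $\theta g\le\theta^2M/2+g^2/(2M)$. The total exponent of $e$ is then at most
$$2.5\,g^2/M+2.5\,\theta^2M-2\theta\Delta M+O(1)=2.5\,g^2/M-0.4\,\Delta^2M+O(1).$$
This proves (1).

For (ii), fix also the number $j'\le d$ of different noise values. Up to a factor $d^{2d}$ for the pattern of repetitions, we have to count choices of $j$ different signal entries and $j'$ different noise entries with union $y$. We check the hypothesis of Lemma 5.

Suppose that $q$ signal arguments and $q'$ noise arguments are random, and that the fixed arguments have union $J$. Then (1) applies with $g=(d-q)w+(d-q')w'$, and
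$$|J|\le(j-q)w+(d-q')w',\qquad 4g^2/M\le8\delta(d-q)w+8(d-q')w'.$$
By the choice of $\ell$ and $\ell'$,
$$q\ell+q'\ell'+|J|+4g^2/M\le d(\ell+\ell')-(d-j)w.$$
So we may take $\Gamma=O(M)\,2^{d(\ell+\ell')-M-(d-j)w-\Delta^2M/2}$.

The expected count in (i) is at most $2^\ell(1/2+\Delta)^w\le2^{1+(8\delta+3\Delta)w}$, and the latter number serves as $\Gamma$.

There are fewer than $2^{4M}$ conditions. With $h=4M$, Lemma 5 makes all of them hold together, losing a factor $O(M)$ in (i) and $2^{O(d\lambda)}$ in (ii). ⋄

**Lemma 9** *There is a constant $C_3$ with the following property. Put $W=dw$. Reserve $F=O(W/\delta+d\lambda)$ positions for signal fields $u_1,\dots,u_d$ of length $\ell$, noise fields $z_1,\dots,z_d$ of length $\ell'$, and a key field. In $O(1)$ stages, the searcher can refine by all signal fields and the key field, and obtain sets $Z_a$ containing $(z_a(x_1),\dots,z_a(x_d))$, such that*
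$$\text{number of pools}+\sum_{a=1}^d\log|Z_a|\le dF+C_3\,r\delta W-r'W+O(d^2\lambda).$$

**Proof.** For each $a$, query $M$ pools, putting $x$ into those indexed by $S(u_a(x))\cup N(z_a(x))$. Let $y_a$ be the set of positive pools, $\Delta_a=\Delta(y_a)$, and $\Lambda_a=\{u:S(u)\subseteq y_a\}$. Every defective has its value of $u_a$ in $\Lambda_a$.

Call $a$ *heavy* if $\Delta_a\ge22C_0\delta$, and *light* otherwise. For heavy $a$, apply Lemma 1 to the sets $u_a^{-1}(u)$ with $u\in\Lambda_a$, and shrink $\Lambda_a$ to the at most $d$ values found. By Lemma 8(i), this costs at most
$$C_0dw(8\delta+3\Delta_a)+O(d\lambda)\le11C_0\delta\Delta_aM+O(d\lambda)\le\tfrac12\Delta_a^2M+O(d\lambda).\tag{2}$$
Now every $\Lambda_a$ has size at most $2^b$, for a value $b=O(\delta w+\lambda)$ that is fixed in advance. Remove from the classes all elements with a signal outside its list. Let $\phi_a(x)$ be the index of $u_a(x)$ in $\Lambda_a$.

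For a set $U$ of signal values, let $Z_a(U)$ consist of the $d$-tuples of noise values whose sets, together with the $S(u)$ for $u\in U$, have union $y_a$. For light $a$, give a tuple in $\Lambda_a^d$ with value set $U$ the weight
$$\frac{|Z_a(U)|}{d\,X_{|U|}(y_a)},$$
where $0/0$ means $0$. The weights sum to at most 1, and we normalize them to obtain $P_a$. For heavy $a$, let $P_a$ be uniform on $\Lambda_a^d$.

Apply Lemma 7, with a key field of length $f=O(\delta W+d\lambda)$. Afterwards the searcher knows the set $U_a$ of values of $u_a$ on the defectives. Put $Z_a=Z_a(U_a)$ and $j=|U_a|$, and note that $j\le d-r'$.

Charge to index $a$ its $M$ pools, the cost (2) if it is heavy, its term in the sum of Lemma 7, and $\log|Z_a|$. For light $a$, the charge is at most $M+\log(dX_j(y_a))$. For heavy $a$, we use $|Z_a|\le X_j(y_a)$, and the charge is at most
$$M+\tfrac12\Delta_a^2M+\log X_j(y_a)+O(d\lambda).$$
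By Lemma 8(ii), in both cases it is at most
$$d(\ell+\ell')-r'w+O(d\lambda).$$
Sum over the $d$ indices and add the other terms of Lemma 7, which are $df+O(r\delta W)+O(d^2\lambda)$. Since $F=d(\ell+\ell')+f$, the claim follows. ⋄

## 6 A Strategy with Doubly Exponential Convergence

In Lemma 9, every unit of deficit that persists saves $W$ pools, while every unit present at the start risks only $O(\delta W)$ pools. We arrange that the savings of each application cover the risk of the next.

**Theorem 10** *There are absolute constants $c>0$ and $s_0$ such that, for all $s\ge s_0$, $n\ge4$ and known $d\ge1$, a deterministic strategy finds any set of at most $d$ defectives among $n$ elements in at most $s$ stages, using at most*
$$(1+2^{-2^{cs}})\,d\log n+O(sd^2\log\log n)$$
*pools.*

**Proof.** Let $\delta_*\le1/2$ be a small absolute constant, chosen below. We first treat any $\epsilon$ with
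$$C_1d\lambda/L\le\epsilon\le\delta_*^2.\tag{3}$$
Note that (3) implies $d\le L$.

*Parameters.* Let $t\ge1$ be minimal such that the sequence given by $\delta_t=\delta_*$ and $\delta_{i-1}=\delta_i^{5/4}$ has $\delta_0^2\le\epsilon$. Then $t=O(\log\log(1/\epsilon))$ and $\delta_1^2\ge\epsilon$. Put $W_0=\delta_0^2L$. For $1\le i\le t$, put $w_i=\lceil\delta_i^2L/d\rceil$ and $W_i=dw_i$. By (3),
$$\delta_i^2L\le W_i\le2\delta_i^2L.$$

For every $i\ge1$, reserve separate positions for Lemma 9 with parameters $\delta_i,w_i$. These are $O(\delta_iL)$ positions, and $\sum_i\delta_i=O(\delta_*)$. Let $\phi_a$ be the concatenation of the $a$th noise fields over all $i$, and let $b_*$ be its length. Then $db_*=O(\delta_*L)$. Reserve one more key field, for Lemma 7 with $b=b_*$.

The constants in these size bounds do not depend on $\delta_*$. Hence we can choose $\delta_*$ so that at most $L/2$ positions are reserved, $C_2db_*\le L/4$, and $2C_3\sqrt{\delta_*}\le1$. The last condition gives
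$$C_3\delta_iW_i\le\delta_i^{5/2}L\le W_{i-1}\qquad(1\le i\le t).\tag{4}$$

The strategy has three phases. We allow $d$ pools for each position and bound the excess over this allowance. We omit an error of $O(d^2\lambda)$ for each application of a lemma.

*Phase 1.* Apply Lemma 9 for $i=1,\dots,t$ in this order. Let $r_i$ be the deficit after step $i$, with $r_0=d-1$, and let $Z_{i,a}$ be the sets obtained. We count the terms $\log|Z_{i,a}|$ as costs of this phase, although they will be spent in Phase 3. By (4), the excess is at most
$$\sum_{i=1}^t(r_{i-1}W_{i-1}-r_iW_i)\le\epsilon dL-r_tW_t.$$

*Phase 2.* Divide the unreserved positions into fields of length at most $W_t/C_1$. Since $W_t\ge\delta_*^2L\ge C_1$, a constant number of fields suffices. Read them one after another by Lemma 4. Let $r_*$ be the final deficit. The deficit never increases, and at least $L/2$ positions are read, so the excess is at most
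$$(r_t-r_*)W_t-r_*L/4.$$

*Phase 3.* Apply Lemma 7 to $\phi_1,\dots,\phi_d$ and the last key field. Let $P_a$ be uniform on the tuples whose $i$th noise components lie in $Z_{i,a}$ for every $i$. The sum in Lemma 7 equals $\sum_{i,a}\log|Z_{i,a}|$, which has already been counted. The remaining excess is at most
$$C_2r_*db_*\le r_*L/4.$$

We have now refined by all positions, so the defectives are known. The three excesses sum to at most $\epsilon dL$. Thus, under (3), we have used $(1+\epsilon)dL+O(td^2\lambda)$ pools and at most $K\log\log(1/\epsilon)$ stages, for an absolute constant $K$.

Finally, let $c=1/K$, and choose $s_0\ge2$ with $2^{-2^{cs_0}}\le\delta_*^2$. Given $s\ge s_0$, put
$$\epsilon=\max\{2^{-2^{cs}},\,C_1d\lambda/L\}.$$
If $\epsilon\le\delta_*^2$, the strategy above has at most $s$ stages and the claimed number of pools. Otherwise $L=O(d\lambda)$, and Lemma 1 finds the defectives in two stages with $O(d^2\lambda)$ pools. ⋄

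**Corollary 11** *For known $d$ and $n\to\infty$, there are deterministic strategies with:*

*(i) $O(\log\log(1/\epsilon))$ stages and $(1+\epsilon+o(1))\log\binom nd$ pools, for any fixed $0<\epsilon\le1/4$, provided that $d=o(\log n/\log\log n)$;*

*(ii) $O(\log\log\log n)$ stages and $d\log n+O(d^2\log\log n\,\log\log\log n)$ pools.*

**Proof.** Take the least $s\ge s_0$ with $2^{2^{cs}}\ge1/\epsilon$ for (i), and with $2^{2^{cs}}\ge\log n$ for (ii). In (i), use $\log\binom nd\ge d\log n-d\log d$. ⋄

## 7 A Lower Bound for Competitive Strategies

Our strategy may spend about $d\log n$ pools even when fewer than $d$ defectives are present. If it had to be nearly optimal for the actual number, the convergence could only be exponential. This is already forced by the choice between one and two defectives.

**Proposition 12** *Let $n=2^L$ and $\epsilon>0$. Suppose that a deterministic $s$-stage strategy finds every set of $j\in\{1,2\}$ defectives with at most $(1+\epsilon)jL$ pools, without being told $j$. Then $\epsilon\ge301^{-s}-1/L$.*

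**Proof.** After $T$ pools, the adversary keeps a set $A$ of at least $2^{L-T}$ elements, each of which alone would have produced all responses so far. Every pair in $A$ would have produced them too. Suppose the next stage has $m$ pools, and let $y(x)$ be the set of those containing $x$. The adversary answers with the most frequent $y(x)$ on $A$, which preserves the invariant.

We bound $m$. Elements of $A$ with equal $y(x)$ must be distinguished by at most $(1+\epsilon)L-T-m$ further pools. Hence, for uniform $x\in A$, no value of $y(x)$ has probability above $2^{\epsilon L-m}$. Let $x,x'$ be independent and uniform in $A$. Comparing with two uniform subsets and using Hoeffding's inequality gives
$$\Pr\big[\,|y(x)\cup y(x')|<0.7m\,\big]\le2^{2\epsilon L}e^{-m/200}.$$

If $m\ge300(\epsilon L+1)$, this is below $1/2$. At most $2^{0.9m}$ responses have $0.7m$ or more positive pools. So one response is shared by at least $|A|^2\,2^{-0.9m-2}$ sets $\{x,x'\}$. Distinguishing them requires
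$$2(1+\epsilon)L-T-m\ge2(L-T)-0.9m-2,$$
that is, $m\le10(T+2\epsilon L+2)$.

In either case, $T+\epsilon L+1$ grows by a factor of at most 301 per stage. At the end $|A|=1$, so $T\ge L$. Hence $L\le301^s(\epsilon L+1)$. ⋄

## 8 Some Discussion and Open Questions

We have no matching lower bound for known $d$. It remains open whether some absolute number of stages attains the factor exactly 1 for every fixed $d$. Theorem 10 shows that any gap at $s$ stages is at most $2^{-2^{cs}}$. Our method stops at this rate because of the quadratic term $g^2/M$ in (1), which makes the lists in Lemma 9 cost about $\delta w$ bits per entry.

The additive term restricts the result on the leading factor to $d=o(\log n/\log\log n)$. It arises because one reader must receive data from all classes using the bits of a single name. We do not know whether the same rate holds for larger $d$, such as $d=\sqrt n$.

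Finally, our codebooks are obtained by the probabilistic method, the readers' functions are defined by exhaustive enumeration, and the constant $s_0$ is large. Explicit constructions and small numbers of stages need further work.
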